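# How Much Harder is Proving than Testing? Optimal Prover–Verifier Tradeoffs for Collision Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

An untrusted prover wants to convince a verifier that an unknown distribution over $[N]$ has small $k$-collision probability. Herman and Rothblum showed that the honest prover needs $\Omega(N)$ samples, unless the verifier draws about as many samples as a stand-alone tester. How many samples does the prover really need, and what does the verifier gain from them?

We determine the tradeoff up to constant factors, including its dependence on the distance parameter $\varepsilon$. For $k\ge3$, the verifier saves nothing until the prover draws $\Theta(N\varepsilon^{-1/\lfloor (k-1)/2\rfloor})$ samples. This can be almost $N^{3/2}$ while testing is still sublinear. Beyond this point the verifier's cost falls in discrete steps, and we give a matching one-message proof system for each step.

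We also prove a lower bound for *every* label-invariant property whose members have probabilities at most $p$. A proof system with $t$ prover samples and $s$ verifier samples yields a tester with $O(s)$ samples for distance $\varepsilon+O(pt)$. The earlier reduction required the property to be a single, suitably decomposable distribution up to relabeling.

## 1 Introduction

In a proof system for a distribution property [CG18], a verifier and an untrusted prover both draw samples from an unknown distribution $D$ over $[N]$. If $D$ has the property, the honest prover should make the verifier accept. If $D$ is $\varepsilon$-far from the property in total variation distance, no prover should succeed. Properties that are *label-invariant*, meaning closed under permutations of the domain, can be verified with $\tilde O(\sqrt N)\,\mathrm{poly}(1/\varepsilon)$ samples, using a prover that draws $\tilde O(N)\,\mathrm{poly}(1/\varepsilon)$ samples [HR22, HR23].

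Herman and Rothblum [HR25] asked whether the prover can be sublinear when the property has a sublinear tester. Their main result concerns the $k$-collision probability, through the property
$$\mathcal L^k(N,\alpha)=\left\{D:\ \|D\|_k\le \alpha/N^{1-1/k}\right\}.$$
For constant $k$, constant $\alpha>1$ and small $\varepsilon$, they show that the verifier needs $\Omega(N^{1-1/k}\mathrm{poly}(1/\varepsilon))$ samples or the prover needs $\Omega(N)$ samples [HR25, Theorem 1.2]. They derive this from a reduction from testing to verification for a class of *simulatable* properties [HR25, Theorem 4.3].

Their bound on the prover does not grow as $\varepsilon$ shrinks. Their method stops at $N$, because it relies on the prover's sample missing much of the support. We show that the true cost of proving is higher, and we determine it. We also extend the reduction to all label-invariant properties with bounded probabilities.

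### 1.1 Our Results

**Theorem 1.1** (The cost of proving the $k$-collision probability). *Fix an integer $k\ge3$ and a constant $\alpha>1$, and let $m=\lfloor (k-1)/2\rfloor$. There is $\varepsilon_0>0$ such that for all large $N$ and all $N^{-1/2}\le\varepsilon\le\varepsilon_0$, every proof system for $\mathcal L^k(N,\alpha)$ with distance parameter $\varepsilon$ obeys one of the following bounds:*

- *The verifier draws $\Omega(N^{1-1/k}\varepsilon^{-2/k})$ samples. This is the sample complexity of testing the property.*
- *The honest prover draws $\Omega(N\varepsilon^{-1/m})$ samples.*

*The second bound is optimal: with $O(N\varepsilon^{-1/m})$ prover samples, the verifier improves on the tester by a factor of $\Omega\big((N\varepsilon^2)^{\frac1{2m}-\frac1k}\big)$.*

For example, take $k=3$ and $\varepsilon=N^{-1/4}$. Testing costs $\Theta(N^{5/6})$ samples, and any asymptotic saving for the verifier costs the prover $\Omega(N^{5/4})$ samples.

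**The full tradeoff.** Theorem 1.1 is a special case of our main theorem, which also allows $\alpha$ to grow with $N$ and $\varepsilon$ to be arbitrarily small. Put $M=N/\alpha^{k/(k-1)}$, so that the property reads $\|D\|_k^k\le M^{1-k}$. Define
$$s_j=M^{1-1/j}\varepsilon^{-2/j}+\varepsilon^{-2},\qquad t_m=M\varepsilon^{-1/m}.$$

**Theorem 1.2** (Main theorem). *Fix an integer $k\ge2$ and $\gamma\in(0,1/2]$. There are $c,C>0$ such that the following holds for $\mathcal L^k(N,\alpha)$ whenever $\alpha\ge1+\gamma$, $M\ge C$ and $0<\varepsilon\le c$.*

1. ***Lower bounds.*** *In every proof system, the verifier draws at least $c\,s_2$ samples. If the honest prover draws at most $c\,t_m$ samples, for an integer $1\le m<k/2$, then the verifier draws at least $c\,s_{\min(k,2m+2)}$ samples.*
2. ***Upper bounds.*** *There is a tester with $C s_k$ samples. For every integer $1\le m<k/2$, there is a one-message proof system with $Ct_m$ prover samples and $Cs_{2m}$ verifier samples.*

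**Digesting Theorem 1.2.** The bounds match for every prover budget outside constant-factor windows around the thresholds $t_m$. Between consecutive thresholds, extra prover samples save the verifier at most a constant factor. Only even indices $j$ occur, apart from the tester's index $k$. For $k=7$, constant $\alpha$ and $\varepsilon\ge N^{-1/2}$, the tradeoff is:

| Prover samples $t$ | Optimal verifier samples |
|---|---|
| $t\le cN\varepsilon^{-1/3}$ | $\Theta(N^{6/7}\varepsilon^{-2/7})$, as with no prover |
| $CN\varepsilon^{-1/3}\le t\le cN\varepsilon^{-1/2}$ | $\Theta(N^{5/6}\varepsilon^{-1/3})$ |
| $CN\varepsilon^{-1/2}\le t\le cN\varepsilon^{-1}$ | $\Theta(N^{3/4}\varepsilon^{-1/2})$ |
| $t\ge CN\varepsilon^{-1}$ | $\Theta(N^{1/2}\varepsilon^{-1})$ |

When $\alpha$ and $\varepsilon$ are both constant, Theorem 1.2 shows that the $\Omega(N)$ bound of [HR25] is tight. Our prover bound is asymptotically larger whenever $\varepsilon=o(1)$.

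**A lower bound for all bounded properties.** A simulatable property in the sense of [HR25] consists of the relabelings of one distribution. That distribution must split into two copies of its half-size version, meet granularity and bucket-size conditions, and have probabilities $O(1/N)$. We need only the bound on the probabilities.

**Theorem 1.3** (From proofs to testers). *There is a universal constant $K$ with the following property. Let $\Pi$ be a nonempty label-invariant set of distributions over $[N]$, with $Q(i)\le p$ for all $Q\in\Pi$ and $i\in[N]$. If $\Pi$ has a proof system for distance $\varepsilon$ with $t\ge1$ prover samples and $s\ge1$ verifier samples, then $\Pi$ has a tester for distance $\varepsilon+Kpt$ with at most $Ks$ samples.*

For $p=O(1/N)$, a prover with $o(N)$ samples can therefore be removed at the cost of $o(1)$ in the distance and a constant factor in the samples. The reduction of [HR25] doubles the distance and halves the domain. When $\varepsilon=o(1)$, the two statements are incomparable: ours covers more properties, but keeps the distance below $2\varepsilon$ only for $t\le\varepsilon/(Kp)$. Theorem 1.3 makes no claim about running time.

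**Comparison to known proof systems.** Our protocols remove the logarithmic factors of [HR23] for this property and have optimal dependence on $\varepsilon$. We do not optimize communication: the prover sends its whole sample. Checking a learned hypothesis with a quadratic statistic is the approach of Acharya, Daskalakis and Kamath [ADK15], and our protocols use higher-degree analogues of that check.

Goldreich and Rothblum [GR25] construct properties for which proving costs little more than testing, while verification costs much less. Efficient protocols are also known for promise problems that assert farness [GHR25, CPS+25]. None of these results concerns $\mathcal L^k$.

**Other related work.** Estimating $\|D\|_k$ without a prover is well studied [AOST17, Sko26]. It differs from testing $\mathcal L^k$, since an element of negligible mass can change the norm by a constant factor. We therefore prove the tester bound that we need in Appendix A.

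Our hard instances belong to the moment-matching method [RRSS09, Val11, WY16]. Han, Jiao and Weissman [HJW18] match moments within short intervals, and Eden et al. [EIN+21] use finite differences against estimators that receive predictions. We match moments conditionally on each possible count in the prover's sample.

## 2 Technical Overview

Rescale the probabilities as $x_i=MD(i)$. After Poissonization, the prover sees element $i$ a $\mathrm{Poi}(\lambda x_i)$ number of times and the verifier sees it a $\mathrm{Poi}(\mu x_i)$ number of times, where $\lambda\approx t/M$ and $\mu\approx s/M$. We are mainly interested in $\lambda\gg1$.

**The cheating prover.** As in [CG18, HR25], the cheating prover runs the honest strategy on a fake sample. It suffices to make the pair (fake sample, verifier's sample) on a far input resemble the pair of honest samples on a valid input.

**The hard instances.** In the valid input, the $x_i$ are uniform in a fixed interval around $1$. Given the prover's count, $x_i$ remains uncertain within a window of width about $\lambda^{-1/2}$.

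For the far input, we move an $\varepsilon$ fraction of the elements in each window a constant distance away. This increases the $k$-th moment by order $\varepsilon$. We then cancel the change in the first $2m$ moments by rearranging elements *inside* the window. The rearrangement involves an $\varepsilon\lambda^m$ fraction of the window, so it is possible when $\lambda\ll\varepsilon^{-1/m}$.

Moving elements in both directions cancels moment $2m+1$ at no further cost, which explains why the odd steps are missing. If the first unmatched moment has order $j$, the verifier needs $M\varepsilon^2\mu^j=\Omega(1)$.

**The protocol.** The prover sends estimates $y_i$ of the $x_i$. The verifier replaces $x^k$ by its Taylor polynomial of degree $2m-1$ around $y_i$, and bounds the remainder using $(x-y_i)^{2m}$. For an honest prover, the remainder averages to $O(\lambda^{-m})$. The verifier thus estimates only polynomials of degree $2m$. Heavy elements inflate the variance, so we discount them slightly. The slack created by the discount absorbs the extra variance, and no logarithmic factor is lost.

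### 2.1 Generalizing to All Bounded Properties

If all probabilities are at most $p$, the prover's sample can be enclosed in a random set $R$ that contains each element independently with probability $O(pt)$. Given a far distribution $D$ and a valid distribution $Q$, we overwrite $D$ by $Q$ on $R$. This moves $D$ by $O(pt)$, and the prover can now present a true sample from $Q$. Planting a known part and then permuting the domain is an idea of [HR25]. Choosing that part at random removes the need for decomposability.

It remains to choose $Q$. We consider the tester that accepts when its collision counts fit some member of the property. If this tester fails on $D$, then some valid $Q$ has nearly the same moments as $D$, and this $Q$ yields a cheating prover. We pass from moments to indistinguishability by multivariate Poisson approximation, following Valiant [Val11].

## 3 Preliminaries

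We write $\mathrm{TV}$ for total variation distance. A distribution is *$\varepsilon$-far* from $\Pi$ if its distance from every member of $\Pi$ is at least $\varepsilon$.

**Definition 3.1** (Proof system and tester). A *$(t,s,\varepsilon)$-proof system* for $\Pi$ is an interactive protocol in which the honest prover draws at most $t$ samples from $D$ and the verifier independently draws at most $s$ samples. If $D\in\Pi$ and the prover is honest, the verifier accepts with probability at least $2/3$. If $D$ is $\varepsilon$-far from $\Pi$, it accepts with probability at most $1/3$ against every prover. A *tester* is a verifier with no prover.

We take $t,s\ge1$ to be integers. Our lower bounds place no restriction on rounds, communication, private coins or running time.

Let $\mathrm{poi}(z;u)=e^{-u}u^z/z!$. For a nonnegative vector $w$, let $|w|=\sum_iw_i$, and let $\mathrm{Poi}(w)$ denote a vector of independent $\mathrm{Poi}(w_i)$ variables. This is the count vector of $\mathrm{Poi}(|w|)$ samples from $w/|w|$. We use the following standard bounds, for $Z\sim\mathrm{Poi}(u)$ and integers $q\ge2$:
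$$\Pr[Z\le u/2]\le e^{-u/8},\qquad \mathbb E|Z-u|^q\le C_q(u+u^{q/2}),\qquad \mathrm{TV}(\mathrm{Poi}(u),\mathrm{Poi}(u'))\le\frac{|u-u'|}{\sqrt{\max(1,u)}}.\tag{1}$$

Let $Z\sim\mathrm{Poi}(\mu x)$ and let $f$ be a polynomial. Its usual unbiased estimator $\hat f$ replaces each $x^l$ by $(Z)_l/\mu^l$, where $(Z)_l$ is the falling factorial. Then
$$\mathbb E\hat f=f(x),\qquad \operatorname{Var}\hat f=\sum_{l\ge1}\frac{x^lf^{(l)}(x)^2}{l!\,\mu^l}.\tag{2}$$
Both identities follow by comparing coefficients in $\mathbb E[(1+a/\mu)^Z(1+a'/\mu)^Z]=e^{ax+a'x+aa'x/\mu}$.

The *fingerprint* of a count vector lists, for each $j\ge1$, the number of coordinates equal to $j$. The next statement is a special case of [Roo17, Theorem 1.1].

**Theorem 3.2** (Roos). *Let $Z_1,\dots,Z_n$ be independent nonnegative integer variables, with $\Pr[Z_i=j]=\rho_{ij}$. Their fingerprint is within total variation distance*
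$$7.8\sum_{j\ge1}\frac{\sum_i\rho_{ij}^2}{\sum_i\rho_{ij}}$$
*of a sequence of independent Poisson variables with the same means. Here $0/0=0$.*

The cited theorem has finitely many values of $j$. The form above follows by applying it to $j\le J$ and letting $J\to\infty$.

The following lemma is the form of the simulation argument that we use.

**Lemma 3.3** (Fake samples). *For $b\in\{0,1\}$, let $(w^b,T^b)$ be a random pair consisting of a nonnegative vector and a count vector over $[N]$. Given this pair, let $Z^b\sim\mathrm{Poi}(\mu w^b)$. Assume that:*

1. *Always, $\lambda|w^0|\ge40t$ and $\mu|w^b|\ge40s$.*
2. *Given $w^0$, we have $T^0\sim\mathrm{Poi}(\lambda w^0)$.*
3. *With probability at least $0.95$, $w^0/|w^0|\in\Pi$. With probability at least $0.95$, $w^1/|w^1|$ is $\varepsilon$-far from $\Pi$.*

*If $\Pi$ has a $(t,s,\varepsilon)$-proof system, then $\mathrm{TV}((T^0,Z^0),(T^1,Z^1))\ge1/5$.*

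*Proof.* Given $(T,Z)$, list each of the two multisets in random order. Truncate or pad the lists to lengths $t$ and $s$. Run the honest prover on the first list and the verifier on the second.

For $b=0$, each list needs padding with probability at most $e^{-5}<0.01$, by (1). Otherwise, the lists are independent i.i.d. samples from $w^0/|w^0|$. The acceptance probability is thus at least $2/3-0.07$.

For $b=1$, condition on $(w^1,T^1)$. The prover's behavior is then a legal cheating strategy. Unless it is padded, the verifier's list is an independent i.i.d. sample from $w^1/|w^1|$. The acceptance probability is thus at most $1/3+0.06$. The two probabilities differ by more than $1/5$. ∎

## 4 Formal Proof: The Tradeoff for the $k$-Collision Probability

In this section and in Appendix A, $A\lesssim B$ means that $A\le C'B$ for a constant $C'$ depending only on $k$ and $\gamma$. We write $A\asymp B$ if this holds in both directions. We assume that $M$ is sufficiently large and $\varepsilon$ is sufficiently small. Write $\mathcal L=\mathcal L^k(N,\alpha)$, and note that $N\ge(1+\gamma)M$.

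### 4.1 The Lower Bound

**Proposition 4.1.** *There is $c=c(k,\gamma)>0$ such that every $(t,s,\varepsilon)$-proof system for $\mathcal L$ satisfies the following. Let $2\le j\le k$ and $m=\lfloor(j-1)/2\rfloor$. If $m=0$, or if $m\ge1$ and $t\le c\,t_m$, then $s\gtrsim s_j$.*

Taking $j=2$ and $j=\min(k,2m+2)$ gives part 1 of Theorem 1.2. We start with a criterion for farness and with the term $\varepsilon^{-2}$.

**Claim 4.2.** *If $D(i)\le2/M$ for all $i$, and $M^{k-1}\|D\|_k^k\ge1+k2^k\varepsilon$, then $D$ is $\varepsilon$-far from $\mathcal L$.*

*Proof.* By convexity, $Q(i)^k\ge D(i)^k-k(2/M)^{k-1}(D(i)-Q(i))_+$. For $Q\in\mathcal L$, summing over $i$ gives $k2^{k-1}\mathrm{TV}(D,Q)\ge k2^k\varepsilon$. ∎

**Claim 4.3.** *Every $(t,s,\varepsilon)$-proof system for $\mathcal L$ has $s\gtrsim\varepsilon^{-2}$.*

*Proof.* Choose an even $n\in[(1+\gamma/2)M,(1+\gamma)M]$. Let $D_u$ give probability $(1+u)/n$ to half of $[n]$ and $(1-u)/n$ to the other half. Then $\|D_u\|_k^k=n^{1-k}g(u)$, where $g(u)=((1+u)^k+(1-u)^k)/2$.

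The function $g$ is convex, and it increases strictly from $1$ to $2^{k-1}$ on $[0,1]$. So the solution $u_0$ of $g(u_0)=(n/M)^{k-1}$ lies in a compact subinterval of $(0,1)$ that depends only on $k,\gamma$. We have $D_{u_0}\in\mathcal L$. By Claim 4.2, $D_{u_1}$ is $\varepsilon$-far from $\mathcal L$ for some $u_1=u_0+O(\varepsilon)$.

The KL divergence between these two distributions is $O(\varepsilon^2)$. On input $D_{u_1}$, let the prover behave as the honest prover does on $D_{u_0}$. By Pinsker's inequality, the acceptance probability changes by $O(\varepsilon\sqrt s)$. This change must be at least $1/3$. ∎

Let $C_0$ be a large constant. If $\varepsilon<C_0/\sqrt M$, then $s_j\lesssim\varepsilon^{-2}$ and Claim 4.3 proves the proposition. We therefore assume $\varepsilon\ge C_0/\sqrt M$. Set
$$a=\gamma/16,\qquad I=[1-4a,1+4a]\subseteq[7/8,9/8],\qquad \lambda=\max(1/a,\,80t/M),\qquad \mu=80s/M.$$
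We may assume $\mu\le1$, since otherwise $s\gtrsim M\gtrsim s_j$. By taking $c$ and $\varepsilon$ small, we can make $\varepsilon\lambda^m$ smaller than any prescribed constant.

**The honest law.** Let $P_0$ be the law of $(X,T)$, where $X$ is uniform on $I$ and $T\sim\mathrm{Poi}(\lambda X)$. Let $J$ be the set of integers $\ell$ with $\ell/\lambda\in[1-a,1+a]$, so that $|J|\asymp\lambda$. For $\ell\in J$, define the window
$$W_\ell=[\ell/\lambda,\ \ell/\lambda+a/\sqrt\lambda]\subseteq I.$$
For $x\in W_\ell$, write $\lambda x=\ell+u$ with $0\le u\le a\sqrt\lambda$. By Stirling's formula,
$$\mathrm{poi}(\ell;\lambda x)=\mathrm{poi}(\ell;\ell)\,e^{-u}(1+u/\ell)^\ell\ge\mathrm{poi}(\ell;\ell)\,e^{-u^2/(2\ell)}\gtrsim\lambda^{-1/2}.\tag{3}$$
So $P_0$ has density $\gtrsim\lambda^{-1/2}$ on $W_\ell\times\{\ell\}$.

**The cheating law.** Put $h=a/(k\sqrt\lambda)$. Let $\Xi$ consist of the *inner* nodes $0,h,\dots,2mh$, the *outer* node $2a$, and, if $j$ is even, a second outer node $-2a$. For either parity of $j$ there are $j+1$ nodes.

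For $\xi\in\Xi$, let $c_\xi=\prod_{\xi'\ne\xi}(\xi-\xi')^{-1}$. The mean value theorem for divided differences states that, for smooth $f$,
$$\sum_{\xi\in\Xi}c_\xi f(x+\xi)=\frac{f^{(j)}(\zeta)}{j!}\quad\text{for some $\zeta$ in the convex hull of }x+\Xi.\tag{4}$$
The outer weights are positive. For the node $-2a$, this holds because its weight has $j$ negative factors and $j$ is even. The inner weights satisfy $|c_\xi|\le h^{-2m}a^{-2}\lesssim\lambda^m$.

Define a signed measure $\Sigma$ by
$$\int f\,d\Sigma=\frac1{|J|}\sum_{\ell\in J}\frac1h\int_0^h\sum_{\xi\in\Xi}c_\xi\, f(\ell/\lambda+u+\xi,\ \ell)\,du.$$
It is supported on $I\times J$. Let $B=5\cdot4^k(1+k2^k)$, and set $P_1=P_0+B\varepsilon\Sigma$.

**Claim 4.4.** *$P_1$ is a probability measure. Moreover, $\mathbb E_{P_1}X=1$ and $\mathbb E_{P_1}X^k\ge\nu+2^{-k}B\varepsilon$, where $\nu=\mathbb E_{P_0}X^k$.*

*Proof.* Only inner nodes contribute negative mass. Since $(2m+1)h\le a/\sqrt\lambda$, that mass lies in the sets $W_\ell\times\{\ell\}$. Its density is $\lesssim\lambda^m/(|J|h)\lesssim\lambda^{m-1/2}$. By (3), $P_1$ is nonnegative once $\varepsilon\lambda^m$ is small enough.

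Since $j\ge2$, (4) gives $\int1\,d\Sigma=\int x\,d\Sigma=0$. It also gives $\int x^k\,d\Sigma\ge\binom kj(7/8)^{k-j}\ge2^{-k}$. ∎

**The instances.** Let $n=\lceil M((1+\varepsilon)\nu)^{1/(k-1)}\rceil$. Since $1\le\nu\le(1+\gamma/4)^{k-1}$ and $1/M\le\varepsilon^2$, we have $M\le n\le N$ and
$$(1+\varepsilon)\nu\le(n/M)^{k-1}\le(1+2\varepsilon)\nu.\tag{5}$$
For $i\le n$, draw $(w^b_i,T^b_i)$ independently from $P_b$. For $i>n$, set both to zero. Let $D^b=w^b/|w^b|$. Conditions 1 and 2 of Lemma 3.3 hold, since $|w^b|\ge M/2$.

**Claim 4.5.** *Condition 3 of Lemma 3.3 holds.*

*Proof.* We have
$$n^{k-1}\|D^b\|_k^k=\frac{\frac1n\sum_i(w_i^b)^k}{\left(\frac1n\sum_iw_i^b\right)^k}.$$
Both averages have standard deviation $O(n^{-1/2})=O(\varepsilon/C_0)$. For large $C_0$, the ratio is therefore within a factor $1+\varepsilon$ of $\mathbb E_{P_b}X^k$ with probability at least $0.95$.

For $b=0$, this event and (5) give $D^0\in\mathcal L$. For $b=1$, they give
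$$M^{k-1}\|D^1\|_k^k\ge\frac{\nu+2^{-k}B\varepsilon}{(1+\varepsilon)(1+2\varepsilon)\nu}\ge\frac{1+4^{-k}B\varepsilon}{1+4\varepsilon}\ge1+k2^k\varepsilon.$$
All probabilities of $D^1$ are at most $2/M$, so Claim 4.2 applies. ∎

Let $q_b$ be the law of $(T,Z)$, where $(X,T)\sim P_b$ and then $Z\sim\mathrm{Poi}(\mu X)$.

**Claim 4.6** (The two views are close). $\chi^2(q_1\|q_0)\lesssim\varepsilon^2\mu^j$.

*Proof.* The laws agree at $(\ell,z)$ when $\ell\notin J$. For $\ell\in J$, integrating (3) over $W_\ell$ gives
$$q_0(\ell,z)\gtrsim\frac{(\mu/2)^z}{\lambda\,z!}.$$
For $x\in I$, since $\mu\le1$,
$$\left|\frac{\partial^j}{\partial x^j}\mathrm{poi}(z;\mu x)\right|\le\mu^j\sum_{i=0}^{\min(j,z)}\binom ji\mathrm{poi}(z-i;\mu x)\lesssim\mu^{\max(j,z)}\,\frac{2^z(1+z)^j}{z!}.$$
By (4), $|q_1(\ell,z)-q_0(\ell,z)|$ is at most $O(\varepsilon/\lambda)$ times the last expression. Summing over the $O(\lambda)$ values of $\ell$ gives
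$$\chi^2(q_1\|q_0)\lesssim\varepsilon^2\sum_{z\ge0}\mu^{2\max(j,z)-z}\,\frac{8^z(1+z)^{2j}}{z!}\lesssim\varepsilon^2\mu^j,$$
because $2\max(j,z)-z\ge j$. ∎

*Proof of Proposition 4.1.* Lemma 3.3 gives $\mathrm{TV}(q_0^{\otimes n},q_1^{\otimes n})\ge1/5$. KL divergence is additive and is at most $\chi^2$. So Pinsker's inequality and Claim 4.6 give $n\varepsilon^2\mu^j\gtrsim1$. Since $n\lesssim M$, we obtain $s\gtrsim M(M\varepsilon^2)^{-1/j}$. Together with Claim 4.3, this gives $s\gtrsim s_j$. ∎

### 4.2 A Matching Proof System

Put $x_i=MD(i)$. For a vector $f$, write $\langle f\rangle=\frac1M\sum_{i\in[N]}f_i$. Then $\langle x\rangle=1$, and $D\in\mathcal L$ exactly when $\langle x^k\rangle\le1$. Set $\eta=\gamma\varepsilon/8$.

**Claim 4.7** (Trimming). *Suppose that $0\le z_i\le x_i$ for all $i$, that $\langle x-z\rangle\le\eta$, and that $\langle z^k\rangle\le1+\eta$. Then $D$ is not $\varepsilon$-far from $\mathcal L$.*

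*Proof.* Let $q_i=(1-\varepsilon/2)z_i+\omega M/N$, with $\omega$ chosen so that $\langle q\rangle=1$. Then $0\le\omega\le\varepsilon/2+\eta<\varepsilon$. Both $q$ and $x$ dominate $(1-\varepsilon/2)z$, so $\mathrm{TV}(q/M,D)\le\omega$.

We have $\langle(M/N)^k\rangle^{1/k}=1/\alpha\le1-\gamma/2$. By Minkowski's inequality,
$$\langle q^k\rangle^{1/k}\le(1-\varepsilon/2)(1+\eta)+(\varepsilon/2+\eta)(1-\gamma/2)\le1+2\eta-\gamma\varepsilon/4=1.$$
Hence $q/M\in\mathcal L$. ∎

Fix $1\le m<k/2$ and put $d=2m$. Let $K$ be a large constant, and let $\delta\le\eta/4$ be a small constant multiple of $\varepsilon$. Both are chosen below. Implied constants do not depend on $K$ or $\delta$.

For a claimed value $y\ge0$, put $v=1+y$ and $\rho=\min(1,\delta v^{k-1})$. Define the following polynomials in $x$, all of degree at most $d$:
$$P=\sum_{l=0}^{d-1}\binom kl y^{k-l}(x-y)^l,\qquad r=v^{k-d}(x-y)^d,$$
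$$F=(1-\rho)\big(P+(4^k+1)r\big),\qquad G=v^{1-k}r+\rho x.$$

> **Protocol 4.8: Verifying the $k$-Collision Probability**
>
> 1. **Parameters.** Set $\lambda=\delta^{-1/m}$ and $\mu=2K^{d+1}\big((M\delta^2)^{-1}+(M\delta^2)^{-1/d}\big)$.
> 2. **The prover's message.** The prover draws $\mathrm{Poi}(\lambda M)$ samples and sends their count vector $T$. The verifier sets $y_i=T_i/\lambda$, which defines polynomials $F_i$ and $G_i$.
> 3. **The verifier's sample.** The verifier draws $\mathrm{Poi}(\mu M)$ samples. From the count of each element $i$, it computes the estimators $\hat F_i$ and $\hat G_i$ of (2).
> 4. **Decision.** The verifier accepts if and only if $\langle\hat F\rangle\le1+\eta/4$ and $\langle\hat G\rangle\le\eta/8$.
>
> A party whose sample size would exceed $100$ times its mean aborts, and the verifier then rejects.

The prover draws $O(t_m)$ samples and the verifier draws $O(s_{2m})$ samples.

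For the analysis, define the *trimmed value* $z$ and the *slack* $\sigma$ by
$$z=\begin{cases}(1-\rho)x&\text{if }x\le2v,\\0&\text{if }x>2v,\end{cases}\qquad\qquad\sigma=F-z^k.$$

**Claim 4.9.** *For all $x,y\ge0$:*

1. $x-z\le2G$.
2. $\sigma\ge\rho F\ge0$.
3. $F+\sigma/k\le x^k+O(r)$.

*Proof.* By Taylor's theorem, $x^k-P=\binom kd\zeta^{k-d}(x-y)^d$ for some $\zeta$ between $x$ and $y$.

*Case $x\le2v$.* Since $d$ is even, $0\le x^k-P\le4^kr$. Therefore
$$(1-\rho)(x^k+r)\le F\le(1-\rho)x^k+O(r).\tag{6}$$
Item 1 holds because $x-z=\rho x\le G$. Item 2 holds because $z^k\le(1-\rho)^2x^k\le(1-\rho)F$. For item 3, combine (6) with
$$\sigma\le(1-(1-\rho)^k)x^k+O(r)\le k\rho x^k+O(r).$$

*Case $x>2v$.* Now $x-y>x/2>v$. Each term of $P$ lies between $0$ and $\binom klr$, so $0\le P\le2^kr$. Hence $0\le\sigma=F\lesssim r$, which gives items 2 and 3. Finally, $G\ge v^{1-d}(x-y)^d\ge x-y\ge x/2$. ∎

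The next claim holds for every input and every message, so it serves both completeness and soundness.

**Claim 4.10** (The slack absorbs the variance). *If $K$ is large enough, then for every $D$ and every nonnegative vector $y$, with probability at least $0.99$,*
$$|\langle\hat F\rangle-\langle F\rangle|\le\frac{\delta+\langle\sigma\rangle}k\qquad\text{and}\qquad|\langle\hat G\rangle-\langle G\rangle|\le\frac{\delta+\langle G\rangle}2.\tag{7}$$

*Proof.* Let $\kappa=\mu^{-1}+\mu^{-d}$, so that $\kappa\le M\delta^2/K^{d+1}$. We show that each coordinate satisfies
$$\operatorname{Var}\hat F\lesssim K^d\kappa\Big(x+\frac\sigma\delta\Big)+\frac{\sigma^2}K,\qquad \operatorname{Var}\hat G\lesssim K^d\kappa\Big(x+\frac G\delta\Big)+\frac{G^2}K.\tag{8}$$
If $\rho=1$, then $F$ is the zero polynomial. When treating $F$, we may therefore assume $v^{k-1}=\rho/\delta\le1/\delta$. For $1\le l\le d$, direct differentiation gives
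$$|F^{(l)}(x)|\lesssim(1-\rho)v^{k-d}(v+x)^{d-l},\qquad|G^{(l)}(x)|\lesssim v^{1-d}(v+x)^{d-l}.$$

*Case $x\le2v$.* By (2), $\operatorname{Var}\hat G\lesssim\kappa x$ and $\operatorname{Var}\hat F\lesssim\kappa(1-\rho)xv^{2k-2}$. If $y\le1$, this proves (8).

If $y>1$, then $y\ge v/2$, so either $x\ge v/4$ or $|x-y|\ge v/4$. By (6), $F\gtrsim(1-\rho)v^k$. Therefore
$$\operatorname{Var}\hat F\lesssim\kappa v^{k-1}F=\kappa\rho F/\delta\le\kappa\sigma/\delta.$$

*Case $x>2v$.* Here $\sigma=F\asymp(1-\rho)v^{k-d}x^d$ and $G\asymp v^{1-d}x^d$. So each $f\in\{F,G\}$ satisfies $|f^{(l)}|\lesssim f/x^l$ and $f\lesssim x^d/\delta$. By (2),
$$\operatorname{Var}\hat f\lesssim f^2\sum_{l=1}^d(\mu x)^{-l}.$$
If $\mu x\ge K$, this is $\lesssim f^2/K$. Otherwise it is $\lesssim K^df^2(\mu x)^{-d}\lesssim K^d\kappa f/\delta$. This proves (8).

The coordinates are independent, and $\sigma_i,G_i\ge0$. Summing (8) and dividing by $M^2$ gives
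$$\operatorname{Var}\langle\hat F\rangle\lesssim\frac{(\delta+\langle\sigma\rangle)^2}K,\qquad\operatorname{Var}\langle\hat G\rangle\lesssim\frac{(\delta+\langle G\rangle)^2}K.$$
Chebyshev's inequality completes the proof. ∎

**Claim 4.11** (The protocol is sound). *If $D$ is $\varepsilon$-far from $\mathcal L$, every message is rejected with probability at least $0.99$.*

*Proof.* Suppose that (7) holds and the verifier accepts. Then
$$\langle z^k\rangle=\langle F\rangle-\langle\sigma\rangle\le\langle\hat F\rangle+\delta\le1+\eta.$$
Also $\langle G\rangle\le2\langle\hat G\rangle+\delta\le\eta/2$, so $\langle x-z\rangle\le\eta$ by Claim 4.9. By Claim 4.7, $D$ is not $\varepsilon$-far from $\mathcal L$. ∎

**Claim 4.12** (The protocol is complete). *If $D\in\mathcal L$ and $\delta/\varepsilon$ is a small enough constant, the honest prover is accepted with probability at least $0.96$.*

*Proof.* In each coordinate, $\lambda y\sim\mathrm{Poi}(\lambda x)$ with $\lambda\ge1$. By (1), $\mathbb E|y-x|^q\lesssim\lambda^{-q/2}(x+x^{q/2})$ for $2\le q\le k$. Using $v\le1+x+|y-x|$ and $\lambda^{-m}=\delta$, we get
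$$\mathbb E\,r\lesssim(1+x)^{k-d}\,\mathbb E|y-x|^d+\mathbb E|y-x|^k\lesssim\delta(x+x^k),$$
$$\mathbb E\,\rho x\le\delta x\,\mathbb Ev^{k-1}\lesssim\delta(x+x^k).$$
Since $\langle x+x^k\rangle\le2$, Markov's inequality gives $\langle r+\rho x\rangle\lesssim\delta$ with probability at least $0.99$.

Suppose that this bound and (7) both hold. By Claim 4.9 and the inequality $G\le r+\rho x$,
$$\langle\hat F\rangle\le\langle F+\sigma/k\rangle+\delta\le1+O(\delta),\qquad\langle\hat G\rangle\le O(\delta).$$
Both checks pass when $\delta/\varepsilon$ is small enough. Each party aborts with probability at most $0.01$. ∎

Together with the tester in Appendix A, this proves part 2 of Theorem 1.2.

**Proving Theorem 1.1.** Apply Theorem 1.2 with $m=\lfloor(k-1)/2\rfloor$, so that $\min(k,2m+2)=k$. For constant $\alpha$ we have $M=\Theta(N)$. For $\varepsilon\ge N^{-1/2}$ we have $s_j=\Theta(N(N\varepsilon^2)^{-1/j})$, and the stated bounds follow. ∎

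## 5 Formal Proof: Bounded Label-Invariant Properties

We now prove Theorem 1.3. In this section, $C$ denotes a universal constant that may change from line to line. Let $\theta>0$ be a small universal constant, chosen last. The constants $C$ do not depend on it. Set
$$\lambda=40t,\qquad\beta=\lambda p,\qquad\mu=80s,\qquad\tau=\mu/\theta,\qquad K=40000/\theta.$$
If $\beta>10^{-3}$, then $Kpt>1$ and the tester may always accept. If $\beta\le10^{-3}$ and $\tau p>1$, then $t<\tau$, and the tester can run both parties itself with at most $Ks$ samples. We therefore assume $\beta\le10^{-3}$ and $\tau p\le1$.

For a distribution $D$ and a count vector $Y$, define
$$m_j(D)=\sum_i\frac{(\tau D(i))^j}{j!},\qquad c_j(Y)=\sum_i\binom{Y_i}j.$$
If $Y\sim\mathrm{Poi}(\tau D)$, then $\mathbb Ec_j(Y)=m_j(D)$.

**Definition 5.1.** Let $L$ be a large universal constant. A count vector $Y$ is *typical for $D$* if, for every $j\ge1$,
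$$(c_j(Y)-m_j(D))^2\le L^j\sum_{l=j}^{2j}m_l(D)\qquad\text{and}\qquad m_j(D)\le L^j(1+c_j(Y)).$$

> **Tester 5.2: Testing a Bounded Label-Invariant Property**
>
> 1. **Sampling.** Draw $\mathrm{Poi}(\tau)$ samples, rejecting if this number would exceed $100\tau$. Let $Y$ be their count vector.
> 2. **Decision.** Accept if and only if $Y$ is typical for some $Q\in\Pi$.

**Claim 5.3.** *For every distribution $D$, the vector $Y\sim\mathrm{Poi}(\tau D)$ is typical for $D$ with probability at least $0.9$.*

*Proof.* Classifying pairs of $j$-subsets by their union gives $\binom{Y_i}j^2\le9^j\sum_{l=j}^{2j}\binom{Y_i}l$. Hence
$$\operatorname{Var}c_j\le9^j\sum_{l=j}^{2j}m_l.\tag{9}$$
So the first condition fails at $j$ with probability at most $(9/L)^j$.

For the second condition, fix $j$ and put $u_i=\tau D(i)$. Write $m_j=m'+m''$ and $c_j=c'+c''$, where the first parts sum over indices with $u_i\le80j$.

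For these indices, $u_i^l/l!\le80^ju_i^j/j!$ whenever $j\le l\le2j$. Restricting (9) to them gives $\operatorname{Var}c'\le1440^jm'$. Thus either $m'\le L^j/2$, or $c'\ge m'/2$ except with probability $8(1440/L)^j$.

Each remaining index satisfies $Y_i\ge u_i/2$ except with probability $e^{-10j}$. When it does, $\binom{Y_i}j\ge(u_i/4)^j/j!$. Apply Markov's inequality to the share of $m''$ contributed by the failing indices. This gives $c''\ge4^{-j}m''/2$ except with probability $2e^{-10j}$.

Outside these events, $m_j\le L^j/2+2c'+2\cdot4^jc''\le L^j(1+c_j)$. For large $L$, all the failure probabilities sum to less than $0.1$. ∎

Claim 5.3 shows that the tester is complete. It also reduces soundness to the following statement: *no vector is typical both for some $Q\in\Pi$ and for some $D$ that is $(\varepsilon+Kpt)$-far from $\Pi$.*

Assume toward a contradiction that such $Q$ and $D$ exist. Write $a_j=m_j(Q)$ and $b_j=m_j(D)$.

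**Claim 5.4.** *For all $j\ge1$, we have $b_j\le C^j(1+a_j)$ and $|a_j-b_j|\le C^j\sqrt{1+a_j}$.*

*Proof.* Since $\tau p\le1$, the sequence $a_j$ is nonincreasing. Let $c_j$ be the collision counts of the common typical vector.

Typicality for $Q$ gives $|c_j-a_j|\le C^j\sqrt{a_j}$, and so $c_j\le C^j(1+a_j)$. The second condition for $D$ now gives $b_j\le C^j(1+a_j)$ for every $j$. Hence $\sum_{l=j}^{2j}b_l\le C^j(1+a_j)$. The first condition for $D$ then gives $|c_j-b_j|\le C^j\sqrt{1+a_j}$, and the triangle inequality finishes the proof. ∎

**Claim 5.5** (The fingerprints are close outside a random set). *Let $R\subseteq[N]$ contain each element independently with probability $\beta$. With probability at least $0.99$ over $R$, the fingerprints of $\mathrm{Poi}(\mu Q)$ and $\mathrm{Poi}(\mu D)$, restricted to $[N]\setminus R$, are within total variation distance $0.1$.*

*Proof.* For $E\in\{Q,D\}$, put $\rho^E_{ij}=\mathrm{poi}(j;\mu E(i))$ and
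$$\Lambda_j^E=\sum_i\rho_{ij}^E,\qquad\Gamma_j^E=\sum_i(\rho^E_{ij})^2,\qquad V_j=1+\Lambda_j^Q.$$
Since $\mu=\theta\tau$, expanding the exponential gives the identity below, and dropping it gives the inequality:
$$\Lambda_j^E=\sum_{l\ge j}(-1)^{l-j}\binom lj\theta^lm_l(E),\qquad\Gamma_j^E\le4^j\theta^{2j}m_{2j}(E).$$
Also $V_j\ge\theta^j(1+a_j)/e$, because $\mu p\le1$. For small $\theta$, Claim 5.4 and the monotonicity of $a_j$ therefore give
$$|\Lambda_j^D-\Lambda_j^Q|\le(C\theta)^j\sqrt{1+a_j}\le(C\sqrt\theta)^j\sqrt{V_j},\qquad\Gamma_j^E\le(C\theta)^jV_j.$$

Let $\tilde\Lambda_j^E$ and $\tilde\Gamma_j^E$ be the corresponding sums over $i\notin R$. The variable $\tilde\Lambda^E_j$ has mean $(1-\beta)\Lambda_j^E$ and variance at most $\Gamma_j^E$. By Chebyshev's inequality and a union bound, with probability at least $0.99$ every $\tilde\Lambda_j^E$ is within $20^j\sqrt{\Gamma_j^E}$ of its mean. On this event, for some $\omega=C\sqrt\theta\le1/4$ and all $j$ and $E$,
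$$|\tilde\Lambda_j^E-(1-\beta)\Lambda_j^Q|\le\omega^j\sqrt{V_j},\qquad\tilde\Gamma_j^E\le\omega^{2j}V_j.\tag{10}$$
In particular, $1+\tilde\Lambda_j^E\ge V_j/2$.

We now bound the terms in Theorem 3.2.

- If $\tilde\Lambda_j^E\ge1$, then $\tilde\Lambda_j^E\ge V_j/4$, so $\tilde\Gamma_j^E/\tilde\Lambda_j^E\le4\omega^{2j}\le2\omega^j$.
- If $\tilde\Lambda_j^E<1$, then $V_j\le4$. Since $\tilde\Gamma_j^E\le(\tilde\Lambda_j^E)^2$, we get $\tilde\Gamma_j^E/\tilde\Lambda_j^E\le(\tilde\Gamma_j^E)^{1/2}\le2\omega^j$.

So each fingerprint is within $O(\omega)$ of independent Poisson variables with means $\tilde\Lambda_j^E$. By (1) and (10), the $j$-th Poisson variables for $Q$ and for $D$ are within distance $4\omega^j$ of each other. The total distance is $O(\omega)$, which is at most $0.1$ for small $\theta$. ∎

*Proof of Theorem 1.3.* Draw $T\sim\mathrm{Poi}(\lambda Q)$. For each $i$, we have $\Pr[T_i>0]\le\lambda p=\beta$. We can therefore couple $T$, coordinate by coordinate, with a set $R$ as in Claim 5.5 so that $T$ vanishes outside $R$.

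Call $R$ *good* if the conclusion of Claim 5.5 holds and $Q(R)+D(R)\le200\beta$. By Markov's inequality, $R$ is good with probability at least $0.98$. For good $R$, let $H$ be the vector that equals $Q$ on $R$ and $D$ elsewhere. For other $R$, let $H=Q$.

For good $R$, we have $\|H-D\|_1\le200\beta\le0.2$. Hence $|H|\ge0.8$ and
$$\mathrm{TV}(H/|H|,D)\le200\beta\le Kpt.$$
So $H/|H|$ is $\varepsilon$-far from $\Pi$.

Let $\pi$ be an independent uniformly random permutation of $[N]$, and set
$$(w^0,T^0)=(\pi Q,\pi T),\qquad(w^1,T^1)=(\pi H,\pi T).$$
Since $\Pi$ is label-invariant, all three conditions of Lemma 3.3 hold.

Now condition on $(T,R)$. In each experiment, the observed pair is $(\pi T,\pi Z)$, where $Z\sim\mathrm{Poi}(\mu Q)$ or $Z\sim\mathrm{Poi}(\mu H)$. This is a uniformly random arrangement of the multiset $\{(T_i,Z_i)\}_{i\in[N]}$. Since $T$ vanishes outside $R$, the multiset is determined by two independent objects: the restriction of $Z$ to $R$, and the fingerprint of $Z$ outside $R$.

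The first object has the same law in both experiments. The laws of the second are within distance $0.1$ for good $R$, and are identical otherwise. Thus $\mathrm{TV}((T^0,Z^0),(T^1,Z^1))\le0.1$, contradicting Lemma 3.3. Tester 5.2 is therefore sound, and it draws at most $100\tau\le Ks$ samples. ∎

## A An Optimal Tester for the $k$-Collision Probability

We keep the notation $x$, $\langle\cdot\rangle$ and $\eta$ of Section 4.2.

**Proposition A.1.** *$\mathcal L$ has a tester for distance $\varepsilon$ with $O(s_k)$ samples.*

*Proof.* Let $\delta=\eta/500$, let $K$ be a large constant, and set
$$\mu=2K^{k+1}\big((M\delta^2)^{-1}+(M\delta^2)^{-1/k}\big).$$
Draw independent count vectors $T,Z\sim\mathrm{Poi}(\mu x)$. Reject if this would take more than $200\mu M=O(s_k)$ samples, which happens with probability at most $0.01$. Put
$$\rho_i=\min\left(\frac12,\ \delta\,\frac{(T_i)_{k-1}}{\mu^{k-1}}\right),\qquad\hat F_i=(1-\rho_i)\frac{(Z_i)_k}{\mu^k}.$$
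Accept if and only if $\langle\hat F\rangle\le1+\eta/2$.

For the analysis, let $A=\langle x^k\rangle$ and $U=\langle\rho x^k\rangle$. Let $w_i=x_i^k\min(1,\delta x_i^{k-1})$ if $\mu x_i\ge K$, and $w_i=0$ otherwise.

**The first sample.** Since $\mathbb E\langle\rho x\rangle\le\delta A$, we have $\langle\rho x\rangle\le100\delta A$ with probability at least $0.99$.

If $\mu x_i\ge K$ and $K$ is large, then $T_i\ge\mu x_i/2+k$ except with probability $1/200$. In that case $\rho_ix_i^k\ge2^{-k}w_i$. Applying Markov's inequality to the $w$-weight of the failing indices gives $U\ge2^{-k-1}\langle w\rangle$ with probability at least $0.99$.

**The second sample.** Given $T$, the mean of $\langle\hat F\rangle$ is $A-U$. By (2), $\operatorname{Var}\hat F_i\lesssim x_i^{2k}\sum_{l=1}^k(\mu x_i)^{-l}$.

- If $\mu x_i<K$, this is $\lesssim K^k\mu^{-k}x_i^k$.
- If $\mu x_i\ge K$, it is $\lesssim x_i^{2k-1}/\mu\le w_i/(\delta\mu)+w_i^2/K$.

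Summing over $i$ gives $\operatorname{Var}\langle\hat F\rangle\lesssim(\delta^2A+\delta\langle w\rangle+\langle w\rangle^2)/K$. So for large $K$, with overall probability at least $0.97$, both events for the first sample hold and
$$|\langle\hat F\rangle-(A-U)|\le\delta(1+A)+U/2.$$
Assume all of this from now on.

**Completeness.** If $A\le1$, then $\langle\hat F\rangle\le1+2\delta$, and the tester accepts.

**Soundness.** If the tester accepts, then $A-3U/2\le1+\eta/2+\delta(1+A)$. Since $U\le A/2$, this forces $A\le5$. Let $z_i=(1-\rho_i)x_i$. Because $\rho_i\le1/2$, we have $(1-\rho_i)^k\le1-3\rho_i/2$. Therefore
$$\langle z^k\rangle\le A-3U/2\le1+\eta,\qquad\langle x-z\rangle\le500\delta=\eta.$$
By Claim 4.7, $D$ is not $\varepsilon$-far from $\mathcal L$. ∎
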